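# Gradient Descent Trains Min-Aggregation Graph Neural Networks to Execute Bellman–Ford

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training of ReLU graph neural networks with min aggregation on shortest paths is studied. Near-minimizers of certain penalized losses are known to extrapolate to all graphs, but whether training finds such a network has remained open. We prove that gradient descent with weight decay does, from random hidden weights and a zero readout, at any depth and at logarithmic width. With the square loss, one labeled graph with one edge suffices: the trained network executes $K$ steps of Bellman–Ford to any prescribed relative accuracy, uniformly over all graphs and all nonnegative weights. With a one-sided exponential loss, the same holds for single-source problems and nearly arbitrary training graphs. The proof extends the neuron partition of Wang and Ma from the training sample to the whole nonnegative orthant, and shows that min aggregation forces all surviving channels to agree. The guarantees are asymptotic in the number of iterations.

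## 1 Introduction

Neural networks are increasingly trained to imitate algorithms, in the hope that they will work on inputs far larger than those seen in training [2, 4]. Shortest paths are the standard test, because a graph neural network (GNN) with min aggregation has the same shape as the Bellman–Ford recursion. Xu et al. [3] hypothesized that gradient descent (GD) yields extrapolation when the architecture leaves only linear maps to be learned. For shortest paths their evidence was experimental.

Fitting small graphs does not by itself imply success on large ones [5]. Nerem et al. [6] and Wittig et al. [7] therefore designed training sets and penalties for which a nearly optimal objective value certifies extrapolation. These objectives are nonconvex, and neither paper proves that training reaches the required value. This leaves two questions:

> *When a min-aggregation GNN is trained end to end by GD from random initialization,*
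>
> *1. does it provably learn Bellman–Ford on all graphs from a small training set?*
>
> *2. can this be proved when the training graphs are not specially designed?*

The following theorems summarize our answers.

**Main Theorem 1** (Informal statement of Theorems 4.1 and 4.2). *Train a $K$-round network of any depth and at least logarithmic width on a single edge, with the square loss and small weight decay. For a small constant learning rate, all late iterates execute $K$ steps of Bellman–Ford on every graph, up to error $\varepsilon$.*

**Main Theorem 2** (Informal statement of Theorem 5.2). *With a one-sided exponential loss, the same holds for single-source shortest paths and any bounded-degree, positively weighted training graphs, provided one of them has a node $K$ hops from its source.*

Our starting point is the neuron partition of Wang and Ma [1]. They studied two-layer networks in which the residuals and the input correlations have consistent signs. There, neurons with the right output sign become active on a sample and stay active, while the others switch off. They used this to lower bound the gradient.

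In a shortest-path network every layer has nonnegative inputs, so the same sign structure is present at every depth. We show that, with weight decay, the resulting partition holds on every graph, and each ReLU module becomes linear. Linearity is not enough, since different channels could still minimize different linear functions. Concavity of the minimum rules this out.

## 2 Related Work

The closest results concern objective values. Nerem et al. [6] prove extrapolation for near-minimizers of a sparsity-penalized loss on a few small graphs. Wittig et al. [7] use a differentiable penalty, with exactly $K$ rounds and one aggregation channel. The preprint [8] extracts exact dynamic programs from approximately correct networks, and He et al. [10] locate Bellman–Ford circuits in trained networks experimentally. Bias-free GNNs were proposed for extrapolation by Tang et al. [11].

Training guarantees are available in the infinite-width kernel regime. Xu et al. [3] treat the maximum-degree function. Fetrat Qharabagh et al. [9] train node-level networks on binary encodings of local instructions. We treat finite width and real-valued weights, with supervision on the final output only.

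On the optimization side, sign-consistent data were analyzed for two-layer networks in [1, 12, 13], and rank-one alignment for deep linear networks in [14]. Our first stage combines the entrywise Gram bound of [1] with the normalized-margin argument of Lyu and Li [15]. Our passage from flows to discrete steps follows the differential-inclusion method of [16, 17, 18].

## 3 Preliminaries

### 3.1 Notations

Let $\sigma(z)=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. Minima, inequalities and $\sigma$ act coordinatewise on vectors. The Euclidean norm is $\|\cdot\|$.

### 3.2 Problem settings

An *instance* $I$ is a finite directed graph with weights $w_{uv}\ge0$, a loop of weight zero at every node, and initial values $x_v\in[0,\infty]$. Bellman–Ford computes
$$d^0_v=x_v,\qquad d^\ell_v=\min_{u\to v}\,\big(d^{\ell-1}_u+w_{uv}\big).$$
Node $v$ is *reached* at round $\ell$ if $d_v^\ell<\infty$. The instance is *single-source* if $x_s=0$ for one node $s$ and $x_v=\infty$ for the others.

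The network is
$$h^0_v=x_v,\qquad h^\ell_v=U_\ell\Big(\min_{u\to v}M_\ell\big(h^{\ell-1}_u,w_{uv}\big)\Big),\qquad f(I,v;\theta)=a^\top h^K_v. \tag{1}$$
The minimum runs over in-neighbors reached at round $\ell-1$, and outputs are considered only at nodes reached at round $K$. If unreached nodes are encoded by a large finite value, as in [6], no neighbor is excluded.

Each $M_\ell$ is a composition of one or more layers $z\mapsto\sigma(Bz)$, and each $U_\ell$ of zero or more such layers. There are $P$ layers in total, each with $m$ neurons, and no weights are shared between layers. In the network *with biases*, a coordinate equal to $1$ is appended to the input of every layer. We write $\iota=1$ in that case and $\iota=0$ otherwise.

At initialization the readout $a$ and all biases are zero. The other weights are independent, with continuous distributions symmetric about zero. Their scales are arbitrary, so He and Xavier initialization of the hidden layers are included.

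Given examples $(I_i,v_i)$, $i\in[n]$, with labels $y_i=d^K_{v_i}>0$ and outputs $f_i(\theta)$, we train all parameters by
$$\theta_{t+1}=\theta_t-\eta\nabla J(\theta_t),\qquad J(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2. \tag{2}$$
Here $\nabla J$ is computed by backpropagation, with any rule for ties (Appendix A.1).

## 4 Extrapolation from a Single Edge

### 4.1 Networks without biases

The *edge example of scale $W$* has nodes $s,v$, an edge $s\to v$ of weight $W$, and initial values $x_s=0$, $x_v=W$. Its label at $v$ is $y_1=W$. We train on this example alone, with the square loss
$$L(\theta)=\tfrac12\big(1-f_1(\theta)/W\big)^2. \tag{3}$$

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $m\ge4\log(4P/\delta)$. Train network (1) without biases on loss (3) with $W=1$. There is $c>0$, depending only on the architecture, the initialization law and $\delta$, with the following property. For every $\varepsilon\in(0,1)$ and $\lambda\in(0,c\varepsilon^2]$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$, with probability at least $1-\delta$, all sufficiently late iterates satisfy*
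$$|f(I,v;\theta_t)-d^K_v|\le\varepsilon\, d^K_v\qquad\text{simultaneously for all } I \text{ and } v.$$

The underlying identity is exact. Every stationary point with $f_1>0$ computes $f_1\cdot d^K_v$ on all instances (Lemma A.6). Since the initial values are arbitrary, the trained network can also be applied to its own output. After $j$ applications it gives $d^{jK}$ within a factor $(1\pm\varepsilon)^j$.

### 4.2 Networks with biases and receiver states

**Theorem 4.2.** *Theorem 4.1 also holds for the network with biases, with the bound $\varepsilon(d_v^K+1)$, if $W$ is taken sufficiently large after $\lambda$ is chosen and before $\eta_0$ is chosen.*

Many architectures also feed the receiver's state $h_v^{\ell-1}$ into $M_\ell$ or $U_\ell$. Set this state to zero when $v$ is unreached. The *ladder example* has nodes $s_\ell,v_\ell$ for $0\le\ell\le K$. The edges $s_{\ell-1}\to s_\ell$ and $v_{\ell-1}\to v_\ell$ have weight $0$, and $s_{\ell-1}\to v_\ell$ has weight $W$. The only finite initial values are $x_{s_0}=0$ and $x_{v_0}=W$, and the labeled node is $v_K$.

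**Corollary 4.3.** *Train a network with receiver states on the ladder example, under the conditions of Theorem 4.1 or 4.2. With probability at least $1-\delta$, every $I$ and $v$ satisfy*
$$\limsup_{t\to\infty}|f(I,v;\theta_t)-d^K_v|\le\varepsilon(d_v^K+\iota).$$

### 4.3 Discussion

The edge example contains $K+1$ tied walks. One stays at $v$, and the others cross the edge in one of the $K$ rounds. Weight decay erases any input weight that is not used by a minimizing walk, so a stationary network must keep all these walks tied.

The architecture alone does not produce this behavior.

**Proposition 4.4.** *Take $K=P=1$, no biases, standard Gaussian hidden weights, $W=1$ and $\lambda=0$. With probability tending to one as $m\to\infty$, gradient flow fits the edge example. On the same graph with $x_v=\infty$, where the distance is $1$, its limiting output tends in probability to $\pi/(2\pi-4)\approx1.376$.*

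## 5 Extrapolation from General Training Graphs

We now let the training graphs be almost arbitrary.

**Assumption 5.1.** The training instances are single-source, and all edges other than loops have positive weight. Moreover:

1. some labeled node is at hop distance exactly $K$ from its source;
2. some labeled node $v_i$ has $y_i=w_{sv_i}$.

Suppose all non-source nodes within $K$ hops are labeled. Then (2) holds at the nearest neighbor of a source, and (1) only asks that one graph be deep enough.

To keep the residuals of one sign we use
$$L(\theta)=\sum_{i=1}^n\exp\Big(\frac{1-f_i(\theta)/y_i}{\tau}\Big). \tag{4}$$
This loss penalizes underestimates, while weight decay opposes overestimates. Let $D$ be the largest in-degree and $N$ the total number of edges in $I_1,\dots,I_n$, counting loops in both.

**Theorem 5.2.** *Under Assumption 5.1, let $m\ge2^D\log(2PN/\delta)$, and train network (1) without biases on loss (4). There is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$, every $\varepsilon\in(0,1)$ and every sufficiently small $\tau$, there is $\eta_0>0$ such that, for $\eta\le\eta_0$, with probability at least $1-\delta$, all sufficiently late iterates satisfy*
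$$|f(I,v;\theta_t)-d^K_v|\le\varepsilon\,d^K_v\qquad\text{simultaneously for all single-source } I \text{ and all } v.$$

For fixed $\lambda$, the stationary points approached by GD have relative error $O(\tau\log(1/\tau))$. Equation (11) gives the constants.

## 6 Proof Sketch and Techniques

### 6.1 Main techniques

**Gradient lower bound.** The last-layer features are nonnegative, so their Gram matrix is entrywise nonnegative. As in [1], residuals of one sign then give a gradient lower bound with no eigenvalue assumption.

**Lemma 6.1** (Informal Lemmas A.2 and A.3). *GD reaches a small objective value and eventually stays near stationary points of small value.*

**Neuron partition.** In the language of [1], call a neuron true or false according to the sign of its backpropagated signal, and living or dead according to its gate.

**Lemma 6.2** (Informal Lemmas A.4 and B.1). *At these stationary points all weights are nonnegative, so no neuron is false. Under Assumption 5.1, every nonzero neuron is living wherever its candidate inputs are all nonzero.*

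**Agreement of channels.** The rescaled weight vectors of all channels in a layer maximize one strongly concave function.

**Lemma 6.3** (Informal Lemmas A.6 and B.2). *The network computes Bellman–Ford with the edge weights of round $\ell$ multiplied by a constant $\gamma_\ell$.*

### 6.2 Proof outline

Lemma 6.1 reduces the problem to stationary points, and Lemmas 6.2 and 6.3 reduce each such point to $K+1$ coefficients. A small loss bounds the coefficients from below, and stationarity bounds them from above. Finally, Lemma A.7 transfers the estimate to nearby parameters, uniformly over all graphs.

## 7 Conclusion and Future Work

We proved that GD with weight decay trains finite min-aggregation GNNs to execute Bellman–Ford on all graphs. Two limitations remain. The second stage uses compactness, so we have no explicit bound on $\eta_0$ or on the number of iterations. Also, general training sets are covered only for a one-sided loss. The square loss on arbitrary graphs can produce residuals of both signs and remains open.

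## Appendix A. Proof details of Theorem 4.1

Lemmas A.1–A.5 and A.7 apply to both losses, with or without biases. The cited facts are stated in Appendix D.

### A.1 Preparation

**Sites and candidates.** Layer $p\in[P]$ has a matrix $B_p$ with rows $b_{p,k}$. It is evaluated at *sites* $\omega$. These are edges for the non-final layers of each $M_\ell$, and nodes for all other layers.

Each site has a finite list of *candidates* $z\ge0$. A candidate is the output of layer $p-1$ at some site, where layer $0$ outputs $x$. The edge weight is appended in the first layer of each $M_\ell$, and the constant $1$ is appended if there are biases. Since $\sigma$ commutes with minima, neuron $k$ outputs
$$H_{p,k}(\omega)=\sigma\big(\min_z b_{p,k}^\top z\big).$$
A list has several entries only in the last layer of an $M_\ell$. Call a neuron *used* if its row is nonzero. Write $H_i$ for the last-layer output at $v_i$, so that $f_i=a^\top H_i$.

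**Backpropagation.** A *pattern* at $\theta$ chooses, for every neuron and training site, a minimizing candidate $z_{p,k}(\omega)$ and a gate $\chi_{p,k}(\omega)\in\{0,1\}$. The gate must be $1$ if the minimum is positive and $0$ if it is negative. Freezing a pattern makes $f_i$ a polynomial in $\theta$, with
$$\nabla_af_i=H_i,\qquad \nabla_{b_{p,k}}f_i=\sum_\omega\Delta_{p,k}(\omega)\chi_{p,k}(\omega)z_{p,k}(\omega).$$
The *signal* $\Delta_P$ equals $a$ at $v_i$ and zero elsewhere. Further,
$$\Delta_{p-1,j}(\omega')=\sum\Delta_{p,k}(\omega)\chi_{p,k}(\omega)(B_p)_{kj}, \tag{5}$$
where the sum is over pairs $(k,\omega)$ whose chosen candidate comes from $\omega'$.

Let $r_i=-\partial L/\partial f_i$. Let $\mathcal D(\theta)$ be the convex hull, over patterns, of $\lambda\theta-\sum_ir_i\nabla f_i$. In (2), $\nabla J$ may be any element of $\mathcal D$.

There are finitely many patterns, and each is valid on a closed set. Hence $\mathcal D$ is locally bounded and has a closed graph and compact convex values.

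Along an absolutely continuous curve, at almost every time, $\frac d{dt}f_i=\langle\nabla f_i,\dot\theta\rangle$ for every pattern. This follows by induction over layers, because two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. Thus every *flow*, meaning a solution of $\dot\theta\in-\mathcal D(\theta)$, satisfies $\dot J=-\|\dot\theta\|^2$.

A point is *stationary* if $0\in\mathcal D(\theta)$. Then, for some distribution over patterns,
$$\lambda a=\sum_ir_iH_i,\qquad \lambda b_{p,k}=\sum_ir_i\,\mathbb E\sum_\omega\Delta_{p,k}(\omega)\chi_{p,k}(\omega)z_{p,k}(\omega). \tag{6}$$

**A common form for the losses.** Put $q_i=f_i/y_i$. Both losses have the form $L=\psi(\Phi)$:

- for (3), $\Phi=q_1$ and $\psi(\Phi)=(1-\Phi)^2/2$;
- for (4), $\Phi=-\tau\log\sum_ie^{-q_i/\tau}$ and $\psi(\Phi)=e^{(1-\Phi)/\tau}$.

In both cases $\pi_i=\partial\Phi/\partial q_i$ is a probability vector, and $\Phi\le\min_iq_i$.

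### A.2 Stage I: the objective becomes small

**Lemma A.1** (Initialization). *Under the width conditions of the theorems, there is a compact set $\mathcal K$ of initializations, of probability at least $1-\delta$, on which every $H_i\ne0$.*

*Proof.* In round $\ell$, call a node site positive if $d^\ell_v>0$, and an edge site positive if $d_u^{\ell-1}+w_{uv}>0$. Suppose all positive sites of earlier layers have nonzero output. Then every candidate of a positive site is nonzero, even without its bias coordinate.

Condition on the earlier layers. Each event $\{b^\top z>0\}$ has probability $1/2$ and is increasing in the entries of $b$. By Lemma D.1, a given neuron is positive at the site with probability at least $2^{-D}$. So the site has zero output with probability at most $\exp(-m2^{-D})$.

There are at most $PN$ positive sites. The edge example has $D=2$ and at most $2P$ positive sites. A union bound gives failure probability at most $\delta/2$, and inner regularity gives $\mathcal K$. ∎

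By continuity, fix $\kappa,\rho>0$ with $\kappa\rho\le1$ such that $\|H_i\|\ge\kappa\sqrt n\,y_i$ within distance $\rho$ of $\mathcal K$. Set
$$S=\frac{16}{\kappa^2\rho},\qquad R_0=\max_{\mathcal K}\|\theta\|+2S.$$

**Lemma A.2** (Gradient lower bound and descent). *Let $\Phi_*\in(0,1]$, and suppose $-\psi'\ge\mu_*>0$ on $(-\infty,\Phi_*]$. Suppose also that $\Phi\ge-\kappa\rho/4$ on $\mathcal K$ and $\lambda\le\mu_*/(3R_0^2)$. Then every flow from $\mathcal K$ satisfies*
$$J\le\psi(\Phi_*)+\lambda R_0^2/2\qquad\text{at time } T_0=6S^2/\mu_*.$$

*Proof.* Work before the first time at which $\Phi=\Phi_*$. Write $\dot\theta=\mu g-\lambda\theta$, where $\mu=-\psi'(\Phi)\ge\mu_*$ and $\dot\Phi=\langle g,\dot\theta\rangle$. The readout block of $g$ is $g_a=\sum_i\pi_iH_i/y_i$. Let $\xi(t)$ be the length of the trajectory so far.

Since $H_i^\top H_j\ge0$, for $\xi\le\rho$ we have
$$\|g\|^2\ge\sum_i\pi_i^2\|H_i\|^2/y_i^2\ge\kappa^2. \tag{7}$$
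Also $\langle g_a,a\rangle=\sum_i\pi_iq_i\ge\Phi$, and $\|a\|\le\xi$ because $a(0)=0$. Therefore
$$\|g\|\ge\Phi/\xi. \tag{8}$$

Assume that so far $\xi\le2S$, and that $\Phi\ge\frac12\sqrt{\xi/S}$ whenever $\xi\ge\rho$. Then (7) and (8) give $\|g\|\ge1/(3S)$. Since $R_0\ge2S$,
$$\lambda\|\theta\|\le\mu_*/(3R_0)\le\mu\|g\|/2.$$
It follows that $\dot\Phi\ge\|g\|\dot\xi/2$ and $\dot\xi\ge\mu_*/(6S)$.

By (7), when $\xi=\rho$ we have $\Phi\ge\kappa\rho/4=\sqrt{\rho/S}$. By (8), $\Phi/\sqrt\xi$ is nondecreasing afterwards. Thus $\Phi\ge\sqrt{\xi/S}$ for $\xi\ge\rho$, and $\Phi\le1$ gives $\xi\le S$.

These bounds strictly improve the assumed ones, so they persist until $\Phi=\Phi_*$. The speed bound shows that this happens by time $T_0$. At that moment $\|\theta\|\le R_0$, and $J$ never increases. ∎

### A.3 Stage II: GD stays near stationary points

**Lemma A.3.** *Suppose every flow from $\mathcal K$ has $J\le c_0$ at time $T_0$. Let $c_1>c_0$, and let $\Sigma$ be the compact set of stationary points with $J\le c_1$. For every $\varrho>0$ there is $\eta_0>0$ such that every GD sequence from $\mathcal K$ with $\eta\le\eta_0$ eventually stays within $\varrho$ of $\Sigma$.*

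*Proof.* The set $\mathcal C=\{J\le c_1\}$ is compact and invariant under flows. Consider a flow in $\mathcal C$ that starts at distance at least $\varrho/2$ from $\Sigma$. Its speed is bounded below while that distance exceeds $\varrho/4$. Reaching distance $\varrho/4$ within unit time lowers $J$ by at least $\varrho^2/16$, by Cauchy–Schwarz. In either case $J$ falls within unit time by at least some constant $2G(\varrho)>0$.

By Lemma D.2, $\mathcal V=J(\Sigma)$ is finite. Choose $\zeta>0$ with
$$4|\mathcal V|\zeta<\min\{G(\varrho),(c_1-c_0)/2\}.$$
Choose $\varrho'>0$ so that points within $\varrho'$ of $\Sigma$ have $J$ within $\zeta$ of $\mathcal V$. By Lemma D.3, for small $\eta$, a block of $\lceil1/\eta\rceil$ steps that starts in $\mathcal C$:

- raises $J$ by at most $\zeta$;
- lowers $J$ if it starts at least $\varrho'$ from $\Sigma$;
- lowers $J$ by at least $G(\varrho)$ if it starts at least $\varrho$ from $\Sigma$.

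Call a level $c\le c_1$ *clear* if its distance from $\mathcal V$ exceeds $2\zeta$. A block that starts with $J\le c$, for a clear $c$, ends with $J\le c$. Indeed, either it lowers $J$, or it starts within $\zeta$ of an element of $\mathcal V$, and that element is below $c-2\zeta$. Every subinterval of $(-\infty,c_1]$ longer than $4|\mathcal V|\zeta$ contains a clear level.

By Lemma D.3 again, for small $\eta$ all iterates with $t\eta\in[T_0,T_0+3]$ have $J\le(c_0+c_1)/2$. There is a clear level between this value and $c_1$, so all later iterates lie in $\mathcal C$.

Fix a residue class of $t$ modulo $\lceil1/\eta\rceil$. Along it, $J$ cannot cross a clear level upwards, so
$$\limsup J-\liminf J\le4|\mathcal V|\zeta<G(\varrho).$$
Hence only finitely many of its blocks start at least $\varrho$ from $\Sigma$. ∎

### A.4 Neuron partition at stationary points

**Lemma A.4** (No false neurons). *If $\theta$ is stationary and all $r_i\ge0$, then all parameters and signals are nonnegative. Consequently each $M_\ell$ and $U_\ell$ is linear on the nonnegative orthant, or affine if there are biases.*

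*Proof.* By (6), $a\ge0$, so $\Delta_P\ge0$. If $\Delta_p\ge0$, then (6) gives $B_p\ge0$ because candidates are nonnegative, and (5) gives $\Delta_{p-1}\ge0$. With nonnegative weights and inputs, every $\sigma$ acts as the identity. ∎

**Lemma A.5** (Agreement). *Let $C_1,\dots,C_Q$ be nonempty finite sets of vectors, and let $\nu_1,\dots,\nu_Q\ge0$. At most one vector $u$ satisfies $u=\sum_j\nu_jz_j$ with $z_j\in\operatorname{conv}\big(\arg\min_{z\in C_j}u^\top z\big)$.*

*Proof.* If $u'=\sum_j\nu_jz_j'$ is another such vector, then
$$u^\top u'\ge\sum_j\nu_j\min_{z\in C_j}u^\top z=\|u\|^2.$$
Symmetrically $u^\top u'\ge\|u'\|^2$. Adding the two gives $\|u-u'\|^2\le0$. ∎

For $\gamma=(\gamma_0,\dots,\gamma_K)\ge0$, define on reached nodes
$$d_v^{0,\gamma}=\gamma_0x_v,\qquad d_v^{\ell,\gamma}=\min_{u\to v}\big(d_u^{\ell-1,\gamma}+\gamma_\ell w_{uv}\big).$$
Say that $\theta$ has *Bellman–Ford form* with coefficients $\gamma$ if, on every instance,
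$$M_\ell(h_u^{\ell-1},w_{uv})=\big(d_u^{\ell-1,\gamma}+\gamma_\ell w_{uv}+o_\ell\big)A_\ell,\qquad f(I,v;\theta)=d_v^{K,\gamma}+o. \tag{9}$$
Here the vectors $A_\ell\ge0$ and the offsets $o_\ell,o\ge0$ do not depend on the instance. The offsets are zero without biases.

**Lemma A.6** (The edge example). *Without biases and with $W=1$, every stationary point for (3) with $f_1>0$ has Bellman–Ford form with $\gamma_0=\dots=\gamma_K=f_1<1$.*

*Proof.* By (6), $(1-f_1)f_1=\lambda\|a\|^2>0$. So $r_1=1-f_1>0$, and Lemma A.4 applies.

On the example, $h_s^\ell=0$ for all $\ell$. Write $\bar h^\ell$ for the state of $v$, so that $\bar h^0=1$. In round $\ell$, node $v$ receives the messages $M_\ell(\bar h^{\ell-1},0)$ and $M_\ell(0,1)$. We claim that they are equal.

Let $z',z''$ be the corresponding candidates in the last layer of $M_\ell$. The site $s$ contributes zero to (6). So each used row is a positive multiple of a convex combination of its own minimizers in $\{z',z''\}$. By Lemma A.5 with one set, all used rows are positive multiples of one vector $u$. If there are no used rows, the claim is trivial.

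Suppose $u^\top z'<u^\top z''$. Then no used neuron chooses the edge $s\to v$. The loops have weight zero, so (6) shows that the edge-weight column of the first layer of $M_\ell$ vanishes. Hence $M_\ell(0,1)=0$, contradicting $u^\top z''>0$.

Suppose instead $u^\top z''<u^\top z'$. Then no used neuron chooses the loop at $v$. The other edges carry state zero, so the state columns of the first layer of $M_\ell$ vanish. This contradicts $u^\top z'>0$, and the claim follows.

Call the common message $\bar A_\ell$. Linearity gives
$$M_\ell(\alpha\bar h^{\ell-1},w)=(\alpha+w)\bar A_\ell,\qquad U_\ell(\alpha\bar A_\ell)=\alpha\bar h^\ell\qquad(\alpha,w\ge0).$$
By induction, $h_v^\ell=d_v^\ell\bar h^\ell$ on every instance, and $f=f_1d_v^K$. Taking $A_\ell=\bar A_\ell/f_1$ gives (9). ∎

### A.5 Uniform extrapolation

**Lemma A.7** (Stability). *Let $\theta^*$ have Bellman–Ford form with $\gamma_1,\dots,\gamma_K>0$. There is $C$ such that, for all $\theta$ close enough to $\theta^*$,*
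$$|f(I,v;\theta)-f(I,v;\theta^*)|\le C\|\theta-\theta^*\|\,\big(d_v^{K,\gamma}+\iota\big).$$
*This holds for all single-source instances, and for all instances if $\gamma_0>0$.*

*Proof.* Let $\varrho=\|\theta-\theta^*\|$. The constants below do not depend on the instance. By (9) and our condition on $\gamma_0$, we have $\|h_v^\ell(\theta^*)\|\le C(d_v^{\ell,\gamma}+\iota)$. We prove by induction that
$$\|h_v^\ell(\theta)-h_v^\ell(\theta^*)\|\le C\varrho\,(d_v^{\ell,\gamma}+\iota).$$
This is trivial for $\ell=0$.

Put $\zeta_u=d_u^{\ell-1,\gamma}+\gamma_\ell w_{uv}$, so that $w_{uv}\le\zeta_u/\gamma_\ell$. Every module $M$ satisfies
$$\|M(z;\theta)-M(z^*;\theta^*)\|\le C\big(\|z-z^*\|+\varrho(\|z^*\|+\iota)\big).$$
So channel $k$ of the message from $u$ lies within $C\varrho(\zeta_u+\iota)$ of $(\zeta_u+o_\ell)A_{\ell,k}$.

If $A_{\ell,k}>0$, then for small $\varrho$ both ends of this interval increase with $\zeta_u$. If $A_{\ell,k}=0$, the channel lies in $[0,C\varrho(\zeta_u+\iota)]$, because it is a ReLU output. In both cases its minimum over $u$ changes by at most $C\varrho(\min_u\zeta_u+\iota)$, and $\min_u\zeta_u=d_v^{\ell,\gamma}$. Applying $U_\ell$ completes the induction, and applying the readout gives the claim. ∎

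**Proof of Theorem 4.1.** Let $\lambda\le\varepsilon^2/(16R_0^2)$. Apply Lemma A.2 with $\Phi_*=1-\varepsilon/4$ and $\mu_*=\varepsilon/4$. It gives $J\le c_0=\varepsilon^2/16$ at time $T_0$.

Take $c_1=\varepsilon^2/8$. Every point of $\Sigma$ has $|1-f_1|\le\varepsilon/2$, so by Lemma A.6 it has relative error at most $\varepsilon/2$ on all instances. By Lemma A.7, the relative error is at most $\varepsilon$ on an open set containing $\Sigma$. Since $\Sigma$ is compact, this set contains a $\varrho$-neighborhood of $\Sigma$. Lemmas A.1 and A.3 finish the proof. ∎

## Appendix B. Proof details of Theorem 5.2

### B.1 Neuron partition

Consider the following property of a nonnegative parameter vector.

**(L)** In every layer, $b^\top z>0$ for every used row $b$ and every nonzero training candidate $z$.

**Lemma B.1** (Used neurons are living). *Under Assumption 5.1, every stationary point for (4) without biases satisfies (L).*

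*Proof.* All $r_i$ are positive, so Lemma A.4 applies. Call an input coordinate of a layer *available* if it is an edge weight or the output of a used neuron. The only finite initial values are zero, so all training candidates are supported on available coordinates. By (6), so are all rows.

Take the example in Assumption 5.1(1), and consider the sites on which its output depends. In round $\ell$ they involve only edges from hop distance $\ell-1$ to hop distance $\ell$. These edges have positive weight. By induction upwards, all available coordinates of their candidates are positive, and all used neurons are positive there.

Next we show, by induction downwards, that in every pattern each used neuron has positive signal at one of these sites. In layer $P$, a used neuron has $a_k>0$ by (6). A used neuron $j$ in layer $p<P$ receives a nonzero signal in some example, so $(B_{p+1})_{kj}>0$ for some $k$. Neuron $k$ is then used. It has positive signal and an open gate at one of our sites, and (5) passes a positive signal to $j$.

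Thus, in (6), this example makes a strictly positive contribution to every available coordinate of every used row. All other contributions are nonnegative, which gives (L). ∎

### B.2 Agreement of channels

Let $e_\ell$ be the edge-weight column of the first layer of $M_\ell$. Let $e_0$ be the column of $B_1$ that multiplies $x$. For a $K$-step walk, let $w_0$ be the initial value of its first node, assumed finite, and let $w_1,\dots,w_K$ be its edge weights. Then $d_v^{K,\gamma}$ is the minimum of $\sum_j\gamma_jw_j$ over such walks ending at $v$.

**Lemma B.2.** *Let $\theta$ be stationary, with or without biases, with all $r_i\ge0$, and let (L) hold. Let $R\ge\max\{1,\|\theta\|\}$.*

1. *There are $\gamma\ge0$ and $o\ge0$ such that $f=d^{K,\gamma}+o$ on all instances, and $\gamma_j\le R^P\|e_j\|$. Without biases, $o=0$.*
2. *If $\gamma_1,\dots,\gamma_K>0$, then $\theta$ has Bellman–Ford form, and*
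$$\lambda\|e_j\|^2\le\sum_{i\in\mathcal I_j}r_if_i, \tag{10}$$
*where $\mathcal I_j$ is the set of examples that have a $\gamma$-minimizing walk with $w_j>0$.*

*Proof.* We first show that in each layer all rows are nonnegative multiples of one vector. Suppose that all signals $\Delta_p(\omega)$, over examples, patterns and sites, are nonnegative multiples of one vector $\bar\Delta\ge0$. This holds for $p=P$ with $\bar\Delta=a$.

If $H_p(\omega)=0$, then by (L) every used neuron chooses a zero candidate there, which contributes nothing to (6). If $H_p(\omega)\ne0$, then no candidate is zero, so every used neuron has an open gate. Hence, for used $k$,
$$\lambda b_{p,k}=\bar\Delta_k\sum_j\nu_jz_{j,k}.$$
Here $j$ ranges over examples, patterns and sites with nonzero output, and $z_{j,k}$ minimizes $b_{p,k}^\top z$ at that site. The weights $\nu_j\ge0$ do not depend on $k$.

By Lemma A.5, $\lambda b_{p,k}/\bar\Delta_k$ is the same for all used $k$. By (5), the signals in layer $p-1$ are then nonnegative multiples of one vector, and the induction continues.

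Every message in round $\ell$ is therefore a scalar times a fixed nonnegative vector, and the coordinatewise minimum is a minimum of scalars. Call this scalar minimum $s^\ell_v$, with $s_v^0=x_v$. By Lemma A.4 there are nonnegative constants such that
$$s_v^\ell=\min_{u\to v}\big(\alpha_\ell s_u^{\ell-1}+\beta_\ell w_{uv}\big)+o'_\ell,\qquad f=\alpha_{K+1}s^K_v+o'.$$
The offsets vanish without biases. Unrolling gives $f=d^{K,\gamma}+o$, with $\gamma_j=\beta_j\prod_{\ell>j}\alpha_\ell$ and $\beta_0=1$. The number $\gamma_j$ is also the product of $a^\top$, the state blocks of the later layers, and $e_j$. This proves (1).

If $\gamma_1>0$, then $\alpha_2,\dots,\alpha_{K+1}>0$, and rescaling the fixed vectors gives (9). By (6),
$$\lambda\|e_j\|^2=\sum_ir_i\,\mathbb E\langle\nabla_{e_j}f_i,e_j\rangle.$$
With the pattern frozen, $f_i$ is a sum of nonnegative monomials, each of degree at most one in $e_j$. The inner product is the sum of the monomials containing an entry of $e_j$, so it is at most $f_i$.

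A nonzero such monomial follows the chosen candidates of used neurons down from the output. It therefore follows a final segment of a $\gamma$-minimizing walk, and it contains the factor $w_j$. So the inner product vanishes for $i\notin\mathcal I_j$, which proves (10). ∎

### B.3 Estimate of the coefficients

**Proof of Theorem 5.2.** Let $\lambda\le\lambda_0=\min\{1,1/(3R_0^2)\}$. Take $\tau\le1/2$ with $\tau\log n\le\kappa\rho/4$. Initially $\Phi=-\tau\log n$, so Lemma A.2 applies with $\Phi_*=\mu_*=1$. It gives $c_0=7/6$, and we take $c_1=2$.

Let $\theta\in\Sigma$. Then $\|\theta\|\le R=2/\sqrt\lambda$, and $L\le2$ gives $q_i\ge1-\tau$ for all $i$. By Lemmas B.1 and B.2, $f=d^{K,\gamma}$.

*Lower bound.* In the example of Assumption 5.1(2), a walk may cross the direct edge in any round $\ell$ and use loops otherwise. Hence $\gamma_\ell\ge q_i\ge1-\tau$ for all $\ell\in[K]$. In particular Lemma B.2(2) applies.

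*Upper bound.* Let $w_{\min}$ be the least positive training weight, and let $\Lambda=\max_iy_i/w_{\min}$. Fix $\ell\in[K]$, and suppose that $\zeta=(\gamma_\ell-1)/\Lambda-\tau$ is positive.

For $i\in\mathcal I_\ell$, take a $\gamma$-minimizing walk with $w_\ell>0$. Its true length is at least $y_i$, so
$$f_i\ge(1-\tau)y_i+(\gamma_\ell-1)w_{\min}\ge(1+\zeta)y_i.$$
Using $q\le e^{q-1}$ and $\tau\le1/2$, we get
$$r_if_i=\tau^{-1}q_ie^{(1-q_i)/\tau}\le\tau^{-1}e^{-\zeta/(2\tau)}.$$
Since $\gamma_\ell>1$, we have $\|e_\ell\|\ge R^{-P}$. Thus (10) gives $\lambda R^{-2P}\le n\tau^{-1}e^{-\zeta/(2\tau)}$. Whether or not $\zeta$ is positive, we conclude that
$$1-\tau\le\gamma_\ell\le1+\Lambda\tau\Big(1+2\log\frac{nR^{2P}}{\lambda\tau}\Big). \tag{11}$$

For small $\tau$, all of $\gamma_1,\dots,\gamma_K$ are within $\varepsilon/2$ of $1$. Every point of $\Sigma$ then has relative error at most $\varepsilon/2$ on single-source instances. Lemmas A.1, A.3 and A.7 finish the proof as for Theorem 4.1. ∎

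## Appendix C. Proofs of the remaining results

**Proof of Theorem 4.2.** The feature $H_1/W$ at scale $W$ equals the feature at scale $1$ with all biases divided by $W$. Biases vanish on $\mathcal K$, so the constants $\kappa,\rho,R_0$ chosen for $W=1$ work for every $W\ge1$. Choose $\lambda,c_0,c_1$ as in the proof of Theorem 4.1.

Let $\theta\in\Sigma$. Then $\|\theta\|\le\lambda^{-1/2}$ and $\Phi\ge1-\varepsilon/2$. By (6), $(1-\Phi)\Phi=\lambda\|a\|^2$, so $0<r_1=(1-\Phi)/W\le1/W$.

Lemma A.4 applies. Each used row is a nonzero, nonnegative combination of candidates whose last coordinate is $1$. Its bias is therefore positive, and (L) holds. By Lemma B.2, $f=d^{K,\gamma}+o$.

The bias coordinates of (6) show that all biases are $O(1/W)$, with a constant depending only on $\lambda$ and the architecture. The offset $o$ is the output on a one-node instance with $x=0$, so $o=O(1/W)$. Take $W\ge1$ so large that $o\le\varepsilon/4$.

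The edge example has $K+1$ walks ending at $v$. The $j$-th has $w_j=W$ and all other entries zero. Hence
$$\min_j\gamma_j=\Phi-o/W\in[1-3\varepsilon/4,\,1].$$
Every $\gamma_j$ is thus positive, so every $e_j$ is nonzero. By (10), every one of these walks is minimizing, so all $\gamma_j$ are equal.

It follows that $|f-d_v^K|\le\frac34\varepsilon(d_v^K+1)$ on $\Sigma$. Lemmas A.1, A.3 and A.7 finish the proof. ∎

**Proof of Corollary 4.3.** On the ladder, the output depends on $s_\ell$ and $v_\ell$ only in round $\ell$, when their previous states are zero. The computation is therefore identical to that on the edge example.

The weights on receiver states get zero loss gradient and shrink by the factor $1-\eta\lambda$ at each step. The other weights follow the iteration of Theorem 4.1 or 4.2 and remain bounded. On each fixed instance, the effect of the receiver weights thus tends to zero. ∎

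**Proof of Proposition 4.4.** Write the rows as $(\alpha_k,\beta_k)$. The training feature is $H=\sigma(\min\{\alpha,\beta\})$ and the test feature is $\tilde H=\sigma(\beta)$. Both are $1$-Lipschitz in $\theta$. For independent standard Gaussians, integration in polar coordinates gives
$$\mathbb E H_k^2=\frac14-\frac1{2\pi},\qquad \mathbb E H_k\tilde H_k=\frac18.$$
In particular $\|H(0)\|>2$ with probability tending to one.

Along the flow, $r=1-f_1$ satisfies $\dot r=-r\|g\|^2$ and $\|\dot\theta\|=r\|g\|$, with $\|g\|\ge\|H\|$. While the trajectory has length at most $1$, that length is at most $1/(\|H(0)\|-1)<1$. So this bound holds forever, $\theta$ converges, and $r\to0$.

Since $a=\int rH\,dt$ and $r>0$, the limiting readout is a positive multiple of a vector within distance $1$ of $H(0)$. The limiting features are within distance $1$ of their initial values. By the law of large numbers, the ratio of test output to training output tends to
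$$\frac{\mathbb EH_k\tilde H_k}{\mathbb EH_k^2}=\frac{\pi}{2\pi-4}.\qquad\blacksquare$$

## Appendix D. Some Basic Facts

**Lemma D.1** (Harris's inequality). *If $E_1,\dots,E_D$ are increasing events of independent real random variables, then $\mathbb P(\bigcap_jE_j)\ge\prod_j\mathbb P(E_j)$.*

**Lemma D.2** (Morse–Sard theorem for conservative fields [16]). *Let $J$ be locally Lipschitz. Let $\mathcal D$ be locally bounded, with a closed graph and nonempty compact values. Suppose that along every absolutely continuous curve, at almost every time, $\frac d{dt}J=\langle g,\dot\theta\rangle$ for all $g\in\mathcal D(\theta)$. If $J$ and $\mathcal D$ are definable in an o-minimal structure, then $\{J(\theta):0\in\mathcal D(\theta)\}$ is finite.*

The chain rule was verified in Appendix A.1. Our $J$ and $\mathcal D$ are built from polynomials, the exponential, inequalities and finite convex hulls. They are therefore definable in the real exponential field, which is o-minimal by Wilkie's theorem.

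**Lemma D.3** (Euler approximation [19, §§7–8]). *Let $\mathcal D$ be locally bounded, with a closed graph and nonempty compact convex values. Suppose all solutions of $\dot\theta\in-\mathcal D(\theta)$ from a compact set $\mathcal K$ remain in one bounded set. For every $T,\zeta>0$ there is $\eta_0>0$ with the following property. For every sequence $\theta_{t+1}\in\theta_t-\eta\mathcal D(\theta_t)$ from $\mathcal K$ with $\eta\le\eta_0$, there is a solution $\theta(\cdot)$ from $\mathcal K$ with $\|\theta_t-\theta(t\eta)\|\le\zeta$ whenever $t\eta\le T$.*

The boundedness condition holds here because $J\ge\lambda\|\theta\|^2/2$ and $J$ is nonincreasing along flows.
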